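\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Sharp Convergence Rates for Boundedly Regular Systems\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamical system $\dot x=\lambda(t)(T(x)-x)$ governed by a nonexpansive operator $T$. In Hilbert spaces, Csetnek, Eberhard \& Tam showed that its trajectories converge exponentially under bounded linear regularity, and with order $\gamma/(2(1-\gamma))$ under bounded H\"older regularity with exponent $\gamma$. We prove both rates in an arbitrary Banach space, and we determine the best constants in terms of the regularity constant $\kappa$ along the trajectory. In the linear case, the worst-case exponential rate is asymptotic to $\pi^2/(24\kappa^2)$ as $\kappa\to\infty$, compared with $1/(2\kappa^2)$ in Hilbert spaces. In the H\"older case, we find the exact worst-case leading constant for every $\gamma$ and $\kappa$.
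\end{abstract}

\paragraph{Mathematics Subject Classification (MSC2020).} 34G20 $\cdot$ 47H09 $\cdot$ 47J25

\section{Introduction}
Let $X$ be a real Banach space and let $T\colon X\to X$ be nonexpansive with $\Fix T\neq\emptyset$. This paper concerns the system
\begin{equation}\label{eq:system}
 \dot x(t)=\lambda(t)\bigl(T(x(t))-x(t)\bigr),\qquad x(0)=x_0,
\end{equation}
where $\lambda\colon[0,+\infty)\to[0,1]$ is measurable and
\[
 \Lambda(t):=\int_0^t\lambda(s)\,ds\to+\infty\quad\text{as }t\to+\infty.
\]
These assumptions are in force throughout. By the \emph{trajectory} we mean the unique continuous solution of the integrated form of \eqref{eq:system}.

When $X$ is a Hilbert space, Bo\c{t} \& Csetnek \cite{BC} proved that trajectories converge weakly. Rates were then obtained by Csetnek, Eberhard \& Tam \cite{CET}, using regularity notions developed for discrete iterations in \cite{BNP,BLT}. Regularity enters their proofs through the error bound
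\begin{equation}\label{eq:EB}
 \dist(x(t),\Fix T)\le\kappa\|x(t)-T(x(t))\|^\gamma\qquad\forall t\ge0,
\end{equation}
where $\kappa>0$ and $\gamma\in(0,1]$. For $\gamma<1$, we write $\rho:=\frac{\gamma}{2(1-\gamma)}$.

\begin{theorem}[{\cite[Section~3]{CET}}]\label{th:CET}
Suppose that $X$ is a Hilbert space, that $\lambda^*:=\inf_{t\ge0}\lambda(t)>0$ and that \eqref{eq:EB} holds. Then $x(t)$ converges to some $\bar x\in\Fix T$ at the following rate.
\begin{enumerate}[(i)]
\item If $\gamma=1$, then $\|x(t)-\bar x\|\le2\exp\bigl(-\frac{\lambda^*t}{2\kappa^2}\bigr)\dist(x_0,\Fix T)$.
\item If $\gamma<1$, then $\|x(t)-\bar x\|=O(t^{-\rho})$.
\end{enumerate}
\end{theorem}

More recently, Freund \& Pischke \cite{FP} developed a quantitative theory of Fej\'er monotone trajectories under general regularity assumptions, which they apply to \eqref{eq:system} in Hilbert spaces and to related semigroups in Hadamard spaces. Marcavillaca \& Rold\'an \cite{MR} obtained the orders in Theorem~\ref{th:CET} for Yosida flows under local metric subregularity, again in Hilbert spaces, and also treated inertial systems. The proof of Theorem~\ref{th:CET} rests on the dissipation inequality $\frac{d}{dt}\dist^2(x,\Fix T)\le-\lambda\|x-T(x)\|^2$, which comes from the inner product. For general norms, what is known is that the residual is $O(\Lambda(t)^{-1/2})$ \cite{BB,CSV,BCP}. This requires no regularity, but by itself it does not give convergence of the trajectory.

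We show that both rates in Theorem~\ref{th:CET} hold with no assumption on the Banach space, and we identify the optimal constants. To describe them, let $G_\gamma$ solve
\begin{equation}\label{eq:ode}
 \cL G:=G''+(1-\gamma)zG'+\gamma G=0,\qquad G(0)=0,\quad G'(0)=1.
\end{equation}
Let $z_\gamma$ be its first positive critical point and set $M_\gamma:=G_\gamma(z_\gamma)$. For instance, $G_1=\sin$ and $M_1=1$, while $G_{2/3}(z)=ze^{-z^2/6}$ and $M_{2/3}=\sqrt{3/e}$. If $\gamma=1$, Theorem~\ref{th:linear} gives
\[
 \|x(t)-\bar x\|\le65\exp\Bigl(-(1-o(1))\frac{\pi^2}{24\kappa^2}\Lambda(t)\Bigr)\dist(x_0,\Fix T),
\]
where the term $o(1)$ depends only on $\kappa$ and vanishes as $\kappa\to\infty$. If $\gamma<1$, Theorem~\ref{th:hoelder} gives
\begin{equation}\label{eq:A}
 \limsup_{t\to+\infty}\Lambda(t)^\rho\|x(t)-\bar x\|\le2\kappa A_{\gamma,\kappa}^\rho,
 \qquad A_{\gamma,\kappa}:=\frac{12\kappa^2}{\pi^2(1-\gamma)M_\gamma^2}.
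\end{equation}
By Theorem~\ref{th:optimal}, neither $\pi^2/24$ nor $2\kappa A_{\gamma,\kappa}^\rho$ can be improved under \eqref{eq:EB}, even for boundedly regular operators. In particular, the Hilbert space coefficient $1/2$ is not valid for general norms, but asymptotically less than $18\%$ of it is lost.

The orders of convergence, with non-optimal constants, follow quickly by restarting the residual estimate of \cite{BCP}; restarting is a familiar device in optimisation (see, e.g., \cite{RA}). The optimal constants need a different argument, which compares the increments of the trajectory with self-similar solutions of a heat equation with diffusivity $\pi^2/6$. Its starting point is a continuous-time version of the nested transport plans used for Mann iterations by Bravo \& Cominetti \cite{BrCo} and Bravo, Champion \& Cominetti \cite{BCC}. The idea of realising transport bounds by an operator on a sequence space is also taken from \cite{BrCo}. Comparison of a modulus of continuity with a one-dimensional heat equation is known from parabolic equations \cite{AC}.

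Section~\ref{s:regular} recalls bounded regularity and gives the restarting argument. Section~\ref{s:increments} contains the estimates for increments, from which the sharp rates are derived in Section~\ref{s:rates}. The matching examples are constructed in Section~\ref{s:optimal}.

\section{Boundedly Regular Operators on Banach Spaces}\label{s:regular}
It is convenient to treat the linear and H\"older notions of \cite{BNP,BLT} together.

\begin{definition}[Regular operators]
Let $\gamma\in(0,1]$. The operator $T$ is \emph{regular with exponent $\gamma$} on $U\subseteq X$ if, for some $\kappa>0$,
\[
 \dist(p,\Fix T)\le\kappa\|p-T(p)\|^\gamma\qquad\forall p\in U.
\]
It is \emph{boundedly regular with exponent $\gamma$} if this holds for every bounded set $U$. We speak of \emph{linear} regularity when $\gamma=1$, and of \emph{H\"older} regularity otherwise.
\end{definition}

Trajectories are bounded by Lemma~\ref{l:basic} below, so bounded regularity implies \eqref{eq:EB}. The same is true if the exponent is allowed to depend on $U$, as in \cite{CET}.

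\begin{example}
Bounded regularity is unaffected by passing to an equivalent norm. Hence, by \cite[Section~2]{CET}, for any norm on $\R^n$ the operator $T$ is boundedly linearly regular if it is polyhedral, and H\"older regular on every bounded set if it is semi-algebraic. This covers dynamic programming operators
\[
 T(p)_i=\min_a\max_b\bigl(c_{iab}+\langle q_{iab},p\rangle\bigr)
\]
having a fixed point, where $a,b$ range over finite sets and the $q_{iab}$ are probability vectors. These are nonexpansive for the maximum norm, but in general not for the Euclidean norm.
\end{example}

If $u$ is the trajectory for $\lambda\equiv1$, then $x(t)=u(\Lambda(t))$, and $u$ and $x$ have the same range. \emph{We therefore take $\lambda\equiv1$ in all lemmas, propositions and proofs}, and we write
\[
 D(t):=\dist(x(t),\Fix T),\qquad R(t):=\|x(t)-T(x(t))\|=\|\dot x(t)\|.
\]

\begin{lemma}\label{l:basic}
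Let $0\le s<t$. Then the following hold.
\begin{enumerate}[(i)]
\item $\|x(t)-p\|\le\|x(s)-p\|+(t-s)\|p-T(p)\|$ for all $p\in X$.
\item $D$ and $R$ are nonincreasing, and $\|x(t)-x(s)\|\le\min\{2D(s),(t-s)R(s)\}$.
\item $R(t)\le2D(s)/\sqrt{\pi(t-s)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By variation of constants, $f(t):=\|x(t)-p\|$ satisfies
\[
 f(t)\le F(t):=e^{s-t}f(s)+\int_s^te^{v-t}\bigl(f(v)+\|p-T(p)\|\bigr)\,dv.
\]
Since $F'=f-F+\|p-T(p)\|\le\|p-T(p)\|$, we obtain (i). Taking $p\in\Fix T$ gives the assertions about $D$ in (ii). The same argument shows that the distance between two trajectories is nonincreasing. Applying this to $x$ and $x(\cdot+h)$, dividing by $h$ and letting $h\downarrow0$ gives the assertions about $R$. Finally, (iii) is \cite[Theorem~5.1]{BCP} with zero forcing term and initial point $x(s)$.
\end{proof}

\begin{proposition}\label{p:restart}
Suppose \eqref{eq:EB} holds. Then $x(t)$ converges strongly to some $\bar x\in\Fix T$, and for $t>0$ we have $\|x(t)-\bar x\|\le2D(t)$ and
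\[
 D(t)\le\begin{cases}
 \sqrt e\,\exp\bigl(-\frac{\pi t}{8e\kappa^2}\bigr)D(0)&\text{if }\gamma=1,\\[1mm]
 (2^\rho\kappa)^{1/(1-\gamma)}\bigl(\frac4{\pi t}\bigr)^\rho&\text{if }\gamma<1.
 \end{cases}
\]
\end{proposition}
\begin{proof}
If $\gamma=1$, Lemma~\ref{l:basic}(iii) gives $D(s+4e\kappa^2/\pi)\le e^{-1/2}D(s)$, and the bound follows by iteration and monotonicity. If $\gamma<1$, fix $S>0$ and set $b:=\sup_{0<t\le S}t^\rho D(t)<+\infty$. Since $\gamma(\rho+\frac12)=\rho$, for $0<t\le S$ we have
\[
 D(t)\le\kappa\Bigl(\frac{2D(t/2)}{\sqrt{\pi t/2}}\Bigr)^\gamma\le\kappa\Bigl(\frac{2b}{\sqrt\pi}\Bigr)^\gamma(t/2)^{-\rho}.
\]
Thus $b\le2^\rho\kappa(2b/\sqrt\pi)^\gamma$, which gives the bound. In both cases $D(t)\to0$. By Lemma~\ref{l:basic}(ii), the trajectory is Cauchy and its limit $\bar x$ satisfies $\|x(t)-\bar x\|\le2D(t)$. As $\Fix T$ is closed, it contains $\bar x$.
\end{proof}

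\section{Estimates for Increments of Trajectories}\label{s:increments}
In this section, we introduce a linear operator $\cP$ which controls the increments of $t\mapsto T(x(t))$, and we compute its action on slowly varying functions. Throughout, $\sigma:=\pi^2/6$.

For $h,\xi>0$, set $H=H(h,\xi):=\log\bigl(1+e^h(e^\xi-1)\bigr)$. Since $e^h\xi\le e^H\le e^{h+\xi}$, we have
\begin{equation}\label{eq:H}
 0<H\le h+\xi\quad\text{and}\quad|H-h|\le\xi+|\log\xi|.
\end{equation}
For functions $y$ on $\R$ and $\Psi$ on $\R\times(0,+\infty)$, define
\[
 \hat y(s):=\int_0^\infty e^{-\xi}y(s-\xi)\,d\xi,\qquad
 \cP\Psi(s,h):=(1-e^{-h})\int_0^\infty e^{-\xi}\,\Psi(s-\xi,H)\,d\xi.
\]

\begin{lemma}\label{l:coupling}
Let $y\colon\R\to X$ be continuous with $\|y(s)\|=O(e^{|s|/2})$. Then $\hat y'=y-\hat y$ and
\[
 \hat y(s+h)-\hat y(s)=(1-e^{-h})\int_0^\infty e^{-\xi}\bigl(y(s-\xi+H)-y(s-\xi)\bigr)\,d\xi.
\]
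Moreover, $\xi\mapsto s-\xi+H$ increases from $s$ to $s+h$.
\end{lemma}
\begin{proof}
From $\hat y(s)=\int_{-\infty}^se^{v-s}y(v)\,dv$, we obtain $\hat y'=y-\hat y$ and
\[
 \hat y(s+h)-\hat y(s)=\int_s^{s+h}e^{v-s-h}y(v)\,dv-(1-e^{-h})\hat y(s).
\]
Now substitute $v=s-\xi+H$. Then $e^{v-s}=e^h-(e^h-1)e^{-\xi}$, so $v$ increases from $s$ to $s+h$ and $e^{v-s-h}\,dv=(1-e^{-h})e^{-\xi}\,d\xi$.
\end{proof}

The next lemma is the origin of the constant $\sigma$. Define
\[
 K(h,\ell):=\log\bigl(1+e^{-|h-\ell|}(1-e^{-\min\{h,\ell\}})\bigr),\qquad m(h):=\int_0^\infty K(h,\ell)\,d\ell.
\]

\begin{lemma}\label{l:kernel}
If $g\in C^2[0,+\infty)$, $g(0)=0$ and $g'$ has compact support, then
\begin{equation}\label{eq:kernel}
 (1-e^{-h})\int_0^\infty e^{-\xi}g(H)\,d\xi-g(h)=\int_0^\infty K(h,\ell)g''(\ell)\,d\ell.
\end{equation}
Furthermore,
\begin{equation}\label{eq:m}
 0\le K(h,\ell)\le(1-e^{-h})e^{-|h-\ell|},\qquad m(h)\ge\tfrac12(1-e^{-h}),\qquad|m(h)-\sigma|\le(h+2)e^{-h}.
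\end{equation}
\end{lemma}
\begin{proof}
For $u>0$, the set $\{\xi:H>u\}$ has measure $e^h/(e^h+e^u-1)$ with respect to $e^{-\xi}d\xi$. Hence
\begin{align*}
 (1-e^{-h})\int_0^\infty e^{-\xi}\min\{H,\ell\}\,d\xi&=\int_0^\ell\frac{e^h-1}{e^h+e^u-1}\,du\\
 &=h+\ell-\log(e^h+e^\ell-1)=\min\{h,\ell\}-K(h,\ell).
\end{align*}
As $g=-\int_0^\infty\min\{\cdot,\ell\}g''(\ell)\,d\ell$, this proves \eqref{eq:kernel}. The first two bounds in \eqref{eq:m} follow from $u/2\le\log(1+u)\le u$ on $[0,1]$, where for the second we integrate over $\ell\ge h$ only. For the third, note that
\[
 \int_\R\log(1+e^{-|h-\ell|})\,d\ell=2\sum_{n\ge1}\frac{(-1)^{n-1}}{n^2}=\sigma.
\]
The range $\ell<0$ contributes at most $e^{-h}$. For $\ell>0$, the integrand exceeds $K(h,\ell)$ by at most $e^{-\max\{h,\ell\}}$, whose integral is $(h+1)e^{-h}$.
\end{proof}

We next define two scales: $r$ will play the role of the residual, and $k$ that of the ratio of the residual to the distance from $\Fix T$, up to constant factors. Fix a smooth function $\chi\colon\R\to[0,1]$ which vanishes on $(-\infty,-1/5]$ and equals $1$ on $[0,+\infty)$. Given $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, set
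\[
 \beta(s):=(1-\gamma)\chi(\delta^2s),\quad
 k(s):=\Bigl(\delta^{-2}+2\sigma\int_0^s\beta\Bigr)^{-1/2},\quad
 r(s):=\exp\Bigl(-\sigma\int_0^sk^2\Bigr)
\]
for $s\in\R$. Then $k(0)=\delta$, $0<k\le2\delta$, and
\begin{equation}\label{eq:scales}
 \dot k=-\sigma\beta k^3,\qquad\dot r=-\sigma k^2r,\qquad\dot\beta=O(k^2),\qquad0\le(1/k)'\le2\sigma\delta.
\end{equation}
In particular, $k$, $r$ and $r/k$ are nonincreasing. On $[0,+\infty)$, we have $\beta=1-\gamma$ and therefore
\begin{equation}\label{eq:kr}
 k=\delta r^{1-\gamma},\qquad r/k=r^\gamma/\delta.
\end{equation}
If $\gamma=1$, then $r(s)=e^{-\sigma\delta^2s}$. If $\gamma<1$, then $sk(s)^2\to1/(2\sigma(1-\gamma))$. In this case, \eqref{eq:kr} shows that for $a,c>0$,
\begin{equation}\label{eq:limit}
 2\kappa\delta=cM_\gamma a^{1-\gamma}\quad\Longrightarrow\quad\lim_{s\to+\infty}s\,(a\,r(s))^{2(1-\gamma)}=A_{\gamma,\kappa}/c^2.
\end{equation}

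We also record that the scales vary slowly. For small $\delta$, all $s\in\R$ and all $\theta\ge0$,
\begin{equation}\label{eq:slow}
 \Bigl|\frac{k(s\pm\theta)}{k(s)}-1\Bigr|+\Bigl|\frac{r(s\pm\theta)}{r(s)}-1\Bigr|+|\beta(s\pm\theta)-\beta(s)|
 =\begin{cases}O(k(s)^2\theta)&\text{for }+,\\ O(k(s)^2e^{\theta/8})&\text{for }-.\end{cases}
\end{equation}
The first case is immediate from \eqref{eq:scales}. For the second, $Q:=\int_{s-\theta}^sk^2$ is at most $4\delta^2\theta$. Thus $k(s-\theta)\le k(s)e^{4\sigma\delta^2\theta}$, and in turn $Q\le k(s)^2\theta e^{8\sigma\delta^2\theta}$. It remains to note that the left-hand side of \eqref{eq:slow} is $O(Qe^{\sigma Q})$.

\begin{definition}[Profiles and barriers]
A \emph{profile} is a function $G\in C^3[0,+\infty)$ with $G(0)=0$, $G'(0)=1$ and $G'=0$ on $[Z,+\infty)$ for some $Z>0$. Its \emph{barrier} is
\[
 \Psi(s,h):=\int_0^hr(s+\ell)\,G'\bigl(k(s+\ell)\ell\bigr)\,d\ell\qquad(s\in\R,\ h\ge0).
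\]
\end{definition}

In the following lemma and its applications, $k$, $r$ and $\beta$ without arguments are evaluated at $s$, and $z:=kh$. The implied constants depend only on $\gamma$ and $G$.

\begin{lemma}\label{l:barrier}
Let $\Psi$ be the barrier of a profile $G$. If $\delta$ is sufficiently small, then the following hold for all $s\in\R$ and $h>0$.
\begin{enumerate}[(i)]
\item $\Psi(s,\cdot)$ is constant on $[2Z/k,+\infty)$, and
\begin{align*}
 \Psi(s,h)&=\frac rk\bigl(G(z)+O(k\min\{z,1\})\bigr),\\
 \partial_s\Psi(s,h)&=-\sigma kr\bigl((1-\beta)G(z)+\beta zG'(z)+O(k)\bigr).
\end{align*}
\item $\int_0^\infty e^{-\xi}\Psi(s-\xi,\xi)\,d\xi=r(1+O(k))$.
\item If $s\ge0$, then $\cP\Psi(s,h)-\Psi(s,h)=kr\,m(h)\bigl(\cL G(z)+O(k)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Put $\zeta:=k(s+\ell)\ell$. If $\zeta<Z$, then $\ell<Z/k+2\sigma\delta Z\ell$ by \eqref{eq:scales}, and so $\ell<2Z/k$ for small $\delta$. This proves the first claim. For $\ell\le2Z/k$, \eqref{eq:slow} gives $\zeta=k\ell+O(k)$. The integrand defining $\Psi$ is then $r(G'(k\ell)+O(k))$, and its derivative in $s$ is
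\[
 -\sigma k(s+\ell)^2r(s+\ell)\bigl(G'(\zeta)+\beta(s+\ell)\zeta G''(\zeta)\bigr)
 =-\sigma k^2r\bigl(G'(k\ell)+\beta k\ell\,G''(k\ell)+O(k)\bigr).
\]
Integrating over $0\le\ell\le\min\{h,2Z/k\}$ gives both formulae. Differentiating the integrand in $\ell$ instead, we obtain
\begin{equation}\label{eq:hh}
 \partial_h^2\Psi(s,\ell)=kr\bigl(G''(k\ell)+O(k)\bigr)\qquad\forall\ell\ge0.
\end{equation}

(ii): Since $G(u)=u+O(u^2)$, (i) and \eqref{eq:slow} give $\Psi(s-\xi,\xi)=r\xi+O(kre^{\xi/2})$. Now integrate.

(iii): Write $\cP\Psi(s,h)-\Psi(s,h)=I_1+I_2$, where $I_1$ is the left-hand side of \eqref{eq:kernel} for $g=\Psi(s,\cdot)$ and
\[
 I_2:=-(1-e^{-h})\int_0^\infty e^{-\xi}\int_0^\xi\partial_s\Psi(s-\theta,H)\,d\theta\,d\xi.
\]
By \eqref{eq:hh}, $g''(\ell)=kr\bigl(G''(z)+O(k(1+|\ell-h|))\bigr)$. Lemma~\ref{l:kernel} therefore gives
\[
 I_1=kr\,m(h)\bigl(G''(z)+O(k)\bigr).
\]
Next, let $B(u):=\gamma G(u)+(1-\gamma)uG'(u)$. The functions $B$, $B'$ and $uB'(u)$ are bounded. In particular,
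\[
 B\bigl(k(s-\theta)H\bigr)=B(z)+O\bigl(\log(k(s-\theta)/k)+k|H-h|\bigr).
\]
Since $\beta(s)=1-\gamma$, it follows from (i) and \eqref{eq:slow} that
\[
 -\partial_s\Psi(s-\theta,H)=\sigma kr\Bigl(B(z)+O\bigl(k(1+|H-h|)e^{\theta/2}\bigr)\Bigr).
\]
Using \eqref{eq:H} and $\int_0^\infty\xi e^{-\xi}d\xi=1$, we deduce $I_2=\sigma(1-e^{-h})kr(B(z)+O(k))$. Finally, $B(z)=O(kh)$, while \eqref{eq:m} gives $h\,|\sigma(1-e^{-h})-m(h)|=O(m(h))$. Hence $I_2=kr\,m(h)(B(z)+O(k))$. Since $\cL G=G''+B$, the proof is complete.
\end{proof}

The barriers we need come from perturbations of $G_\gamma$. Note that $z_\gamma$ is well defined. Indeed, \eqref{eq:ode} gives $(e^{(1-\gamma)z^2/2}G_\gamma')'=-\gamma e^{(1-\gamma)z^2/2}G_\gamma$. If $G_\gamma'$ were always positive, the right-hand side would be at most $-\gamma G_\gamma(1)<0$ for $z\ge1$, which is a contradiction. On $[0,z_\gamma]$, the function $G_\gamma$ is increasing and, by \eqref{eq:ode}, concave.

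\begin{lemma}\label{l:profiles}
Let $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item There is a profile with $\cL G<0$ on $[0,z_\gamma]$ and $G(z)\ge(1-\eps)M_\gamma\min\{z/z_\gamma,1\}$ for all $z\ge0$.
\item There are $\nu>0$ and a concave profile with $G'=1$ on $[0,\nu]$, $M_\gamma\le G(\infty)\le(1+\eps)M_\gamma$ and $\cL G(z)\ge\gamma\min\{z,\nu\}$ for all $z\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Set $G(z):=\int_0^z\psi(u)(G_\gamma'(u)-2\nu u)\,du$, where $\psi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,z_\gamma]$ and vanishes beyond $z_\gamma+\nu$. On $[0,z_\gamma]$, $G$ is concave and $\cL G=-\nu(2+(2-\gamma)z^2)$. On $[z_\gamma,+\infty)$, we have $G=M_\gamma+O(\nu)$. Any sufficiently small $\nu>0$ therefore works.

(ii): For $u>0$, let $F_u(z)$ equal $z$ on $[0,u]$, $u+G_\gamma(z-u)$ on $[u,u+z_\gamma]$, and $u+M_\gamma$ thereafter. The derivatives $F_u'$ are translates of one nonincreasing Lipschitz function. On the three pieces, $\cL F_u$ equals
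\[
 z,\qquad(1-\gamma)uG_\gamma'(z-u)+\gamma u,\qquad\gamma(u+M_\gamma),
\]
respectively. Thus $\cL F_u\ge\gamma\min\{z,u\}$ almost everywhere. Now take $\nu:=\eps M_\gamma/2$, and let $G$ be the average of $F_u$ with respect to a smooth probability density supported in $[\nu,2\nu]$.
\end{proof}

\section{Sharp Convergence Rates with Regularity}\label{s:rates}
The following comparison principle takes the place of the Gr\"onwall and Bihari--LaSalle inequalities used in \cite{CET}. Set $C_\gamma:=4\max\{z_\gamma,1\}/M_\gamma$.

\begin{proposition}\label{p:comparison}
For each $\gamma\in(0,1]$ and $\eps\in(0,1/2)$, there is $\delta_0=\delta_0(\gamma,\eps)>0$ with the following property. If \eqref{eq:EB} holds, and $\delta\in(0,\delta_0]$ and $a>0$ satisfy
\begin{equation}\label{eq:conditions}
 a\ge C_\gamma\bigl(R(0)+\delta D(0)\bigr)\quad\text{and}\quad2\kappa\delta\le(1-\eps)M_\gamma a^{1-\gamma},
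\end{equation}
then $R(s)\le(1+\eps)a\,r(s)$ for all $s\ge0$.
\end{proposition}
\begin{proof}
Let $\Psi$ be the barrier of the profile given by Lemma~\ref{l:profiles}(i) with $\eps/4$ in place of $\eps$. By Lemma~\ref{l:barrier}, there are $\delta_0\in(0,1/2]$ and $c\in(0,1)$ such that, for $\delta\le\delta_0$,
\begin{align}
 \Psi(s,h)&\ge(1-\tfrac\eps2)M_\gamma\,r\min\{h/z_\gamma,1/k\},\label{eq:c1}\\
 \int_0^\infty e^{-\xi}\Psi(s-\xi,\xi)\,d\xi&\le(1+\tfrac\eps2)r,\label{eq:c2}\\
 \cP\Psi(s,h)&\le(1-ck^2)\Psi(s,h)\qquad\text{if }s\ge0\text{ and }kh\le z_\gamma.\label{eq:c3}
\end{align}
For \eqref{eq:c3}, we used that $\Psi(s,h)=O(\frac rk\min\{h,1\})=O(\frac rk\,m(h))$.

Set $y(s):=T(x(s))$ for $s\ge0$ and $y(s):=x_0+(2e^s-1)\dot x(0)$ for $s<0$. Then $y$ is continuous and $\hat y(0)=x_0$. Since $x$ and $\hat y$ both solve $\dot w=y-w$, they agree on $[0,+\infty)$. By Lemma~\ref{l:basic}(ii),
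\begin{equation}\label{eq:Delta}
 \Delta(s,h):=\|y(s+h)-y(s)\|\le2\min\{R(0)h,\,R(0)+D(0)\}\qquad\forall s\in\R,\ h>0.
\end{equation}
For $s\le0$, we have $r\ge1$ and $r/k\ge1/\delta$. Thus \eqref{eq:c1}, \eqref{eq:Delta} and the first condition in \eqref{eq:conditions} give
\begin{equation}\label{eq:past}
 \Delta(s,h)\le a\Psi(s,h)\qquad\forall s\le0,\ h>0.
\end{equation}

Fix $S>0$ and let $b:=\sup\{\Delta(s,h)/\Psi(s,h):s\le S,\ h>0\}$. This is finite by \eqref{eq:c1} and \eqref{eq:Delta}. For $s\in[0,S]$, \eqref{eq:c2} gives
\begin{equation}\label{eq:Rb}
 R(s)=\|\hat y(s)-y(s)\|\le\int_0^\infty e^{-\xi}\Delta(s-\xi,\xi)\,d\xi\le(1+\tfrac\eps2)b\,r(s).
\end{equation}
It therefore suffices to show that $b\le a$. Suppose instead that $b>a$, and let $s\in[0,S]$ and $h>0$. By nonexpansivity, $\Delta(s,h)\le\|x(s+h)-x(s)\|$. If $kh\le z_\gamma$, then Lemma~\ref{l:coupling} and \eqref{eq:c3} yield
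\[
 \Delta(s,h)\le\cP\Delta(s,h)\le b\,\cP\Psi(s,h)\le\bigl(1-ck(S)^2\bigr)b\,\Psi(s,h).
\]
If $kh>z_\gamma$, we use the error bound. By Lemma~\ref{l:basic}(ii), \eqref{eq:EB} and \eqref{eq:Rb},
\[
 \Delta(s,h)\le2D(s)\le2\kappa(1+\tfrac\eps2)b^\gamma r^\gamma.
\]
Since $a^{1-\gamma}b^\gamma\le b$, the second condition in \eqref{eq:conditions}, together with \eqref{eq:kr} and \eqref{eq:c1}, then gives
\[
 \Delta(s,h)\le(1+\tfrac\eps2)(1-\eps)M_\gamma\,b\,\frac rk\le\frac{1-\eps/2-\eps^2/2}{1-\eps/2}\,b\,\Psi(s,h).
\]
These two cases and \eqref{eq:past} show that $b\le\max\{a,qb\}$ for some $q<1$, which is a contradiction.
\end{proof}

We can now prove the main results, beginning with the linear case.

\begin{theorem}\label{th:linear}
Let $X$ be a Banach space and let $x$ be the trajectory of \eqref{eq:system}. Suppose \eqref{eq:EB} holds with $\gamma=1$, as it does for some $\kappa$ when $T$ is boundedly linearly regular. Then $x(t)$ converges strongly to some $\bar x\in\Fix T$, and
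\[
 \|x(t)-\bar x\|\le2\sqrt e\,\exp\Bigl(-\frac{\pi}{8e\kappa^2}\Lambda(t)\Bigr)\dist(x_0,\Fix T)\qquad\forall t\ge0.
\]
Moreover, for each $\eps\in(0,1)$ there is $\kappa_\eps$, depending only on $\eps$, such that $\kappa\ge\kappa_\eps$ implies
\[
 \|x(t)-\bar x\|\le65\exp\Bigl(-(1-\eps)\frac{\pi^2}{24\kappa^2}\Lambda(t)\Bigr)\dist(x_0,\Fix T)\qquad\forall t\ge0.
\]
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{p:restart}. For the second, set $\delta:=(1-\eps/2)/(2\kappa)$, which is at most $\delta_0(1,\eps/2)$ for large $\kappa$. Then $\mu:=\sigma\delta^2$ satisfies
\[
 (1-\eps)\frac{\pi^2}{24}\le\mu\kappa^2\le\frac{\pi^2}{24}.
\]
We have $C_1=2\pi$ and $\delta D\le R/2$. Hence Proposition~\ref{p:comparison} applies to the trajectory $x(\kappa^2+\cdot)$ with any $a>4\pi R(\kappa^2)$. By Lemma~\ref{l:basic}(iii), $\kappa R(\kappa^2)\le2D(0)/\sqrt\pi$. For $t\ge\kappa^2$, it follows that
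\[
 \|x(t)-\bar x\|\le2\kappa R(t)\le12\pi\kappa R(\kappa^2)e^{-\mu(t-\kappa^2)}\le24\sqrt\pi\,e^{\pi^2/24}e^{-\mu t}D(0)\le65e^{-\mu t}D(0).
\]
For $t<\kappa^2$, the same bound follows from $\|x(t)-\bar x\|\le2D(0)$.
\end{proof}

In the H\"older case, no restriction on $\kappa$ is needed for the sharp constant.

\begin{theorem}\label{th:hoelder}
Let $X$ be a Banach space and let $x$ be the trajectory of \eqref{eq:system}. Suppose \eqref{eq:EB} holds with $\gamma\in(0,1)$, as it does for some $\gamma$ and $\kappa$ when $T$ is boundedly H\"older regular. Then $x(t)$ converges strongly to some $\bar x\in\Fix T$, and
\[
 \|x(t)-\bar x\|\le2(2^\rho\kappa)^{1/(1-\gamma)}\Bigl(\frac4{\pi\Lambda(t)}\Bigr)^\rho\qquad\text{whenever }\Lambda(t)>0.
\]
Moreover, with $A_{\gamma,\kappa}$ as in \eqref{eq:A},
\[
 \limsup_{t\to+\infty}\Lambda(t)\|x(t)-T(x(t))\|^{2(1-\gamma)}\le A_{\gamma,\kappa},\qquad
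 \limsup_{t\to+\infty}\Lambda(t)^\rho\|x(t)-\bar x\|\le2\kappa A_{\gamma,\kappa}^\rho.
\]
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{p:restart}. Fix $\eps\in(0,1/2)$, set $\delta:=\delta_0(\gamma,\eps)$, and define $a$ by $2\kappa\delta=(1-\eps)M_\gamma a^{1-\gamma}$. Since $R(t)\le2D(t)\to0$, there is $t_0$ with $a\ge C_\gamma(R(t_0)+\delta D(t_0))$. Proposition~\ref{p:comparison}, applied to $x(t_0+\cdot)$, gives $R(t)\le(1+\eps)a\,r(t-t_0)$ for $t\ge t_0$. By \eqref{eq:limit},
\[
 \limsup_{t\to+\infty}t\,R(t)^{2(1-\gamma)}\le\frac{(1+\eps)^2}{(1-\eps)^2}A_{\gamma,\kappa}.
\]
To conclude, let $\eps\downarrow0$ and use $\|x(t)-\bar x\|\le2\kappa R(t)^\gamma$.
\end{proof}

\section{Optimality of the Convergence Rates}\label{s:optimal}
In this section, we construct boundedly regular operators on $\ell^\infty$ which match the constants of Section~\ref{s:rates}. The first step is a barrier for which the inequality between $\cP\Psi$ and $\Psi$ is reversed.

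\begin{lemma}\label{l:sub}
Let $\Psi$ be the barrier of a profile as in Lemma~\ref{l:profiles}(ii). If $\delta$ is sufficiently small, then $\cP\Psi(s,h)\ge\Psi(s,h)$ for all $s\ge0$ and $h>0$.
\end{lemma}
\begin{proof}
For $kh\ge\nu/4$, this follows from Lemma~\ref{l:barrier}(iii). Suppose $kh<\nu/4$, and let $\Psi_0(s,h):=\int_s^{s+h}r(v)\,dv$. At every point $(s',h')$ we have $0\le\Psi\le\Psi_0$, with $\Psi=\Psi_0$ if $k(s')h'\le\nu$.

Lemma~\ref{l:coupling}, applied to a primitive of $r$, gives $\cP\Psi_0(s,h)=\int_s^{s+h}\hat r(v)\,dv$. As $k$ is nonincreasing, $r(v-\xi)\ge r(v)(1+\sigma k(v)^2\xi)$. Since $\sigma>1$, \eqref{eq:slow} shows that for small $\delta$,
\[
 \cP\Psi_0(s,h)-\Psi(s,h)\ge\sigma\int_s^{s+h}k(v)^2r(v)\,dv\ge k^2rh.
\]
If $\xi\le\nu/(4k)$, then $H\le\nu/(2k)$ by \eqref{eq:H} and $k(s-\xi)\le2k$ by \eqref{eq:scales}. Thus $\Psi$ and $\Psi_0$ agree at $(s-\xi,H)$. For larger $\xi$, we have $H\le2\xi$. Consequently,
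\[
 \cP(\Psi_0-\Psi)(s,h)\le h\int_{\nu/(4k)}^\infty2\xi e^{-\xi}r(s-\xi)\,d\xi=O\bigl(rh\,e^{-\nu/(8k)}\bigr).
\]
This is at most $k^2rh$ when $\delta$ is small, which proves the claim.
\end{proof}

\begin{proposition}\label{p:example}
Let $\gamma\in(0,1]$ and $\eps\in(0,1)$. For all sufficiently small $\delta$, there is a nonexpansive operator $T\colon\ell^\infty\to\ell^\infty$, boundedly regular with exponent $\gamma$, with a trajectory such that for all $s\ge0$,
\[
 \|x(s)\|=2D(s),\qquad R(s)\ge r(s),\qquad1-\eps\le\frac{2\delta D(s)}{M_\gamma r(s)^\gamma}\le1+2\eps.
\]
\end{proposition}
\begin{proof}
Let $G$ be given by Lemma~\ref{l:profiles}(ii), let $\Psi$ be its barrier and set $N(s):=\frac12\Psi(s,\infty)$. Since $1-\beta\ge\gamma$, Lemma~\ref{l:barrier}(i) shows that $N$ is decreasing on $\R$ for small $\delta$. In particular, $\hat N\ge N$. The same lemma, \eqref{eq:slow} and \eqref{eq:kr} give
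\begin{equation}\label{eq:N}
 \hat N(s)=\frac{r(s)^\gamma}{2\delta}\bigl(G(\infty)+O(\delta)\bigr)\qquad\forall s\ge0.
\end{equation}

\emph{Step 1: the curve.} For $s\in\R$, consider the set
\[
 J_s:=\bigl\{(v,u)\in\R^2:v\ge s,\ 0<2u<r(v)\,G'\bigl(k(v)(v-s)\bigr)\bigr\},
\]
which has area $N(s)$. Since $G'$ is nonincreasing, for each $\omega=(v,u)$ the set $I_\omega:=\{s:\omega\in J_s\}$ is either empty or an interval with largest element $v$. Hence $J_s\setminus J_{s+h}=J_s\cap\{v<s+h\}$, which has area $\frac12\Psi(s,h)$. It follows that $J_{s+h}\setminus J_s$ has area $\frac12\Psi(s,h)+N(s+h)-N(s)$.

Equip $Y:=L^1(\R^2)\times\R$ with the norm $\|(g,c)\|:=\|g\|_1+|c|$, and set
\[
 y(s):=(\mathbf 1_{J_s},N(s)),\qquad x:=\hat y.
\]
The areas just computed give $\|y(s+h)-y(s)\|=\Psi(s,h)$.

We claim that there is no cancellation in the integral of Lemma~\ref{l:coupling}. In the last component, this holds because $N$ is monotone. In the first component, the integrand at $\omega$ has the sign of $\mathbf 1_{I_\omega}(s-\xi+H)-\mathbf 1_{I_\omega}(s-\xi)$. The intervals $[s-\xi,s-\xi+H]$ are nested. Hence the interval $I_\omega$ cannot contain only the right endpoint of one of them and only the left endpoint of another, so this sign does not change with $\xi$. This proves the claim. Together with Lemma~\ref{l:sub}, it gives
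\begin{equation}\label{eq:nonexp}
 \|x(s+h)-x(s)\|=\cP\Psi(s,h)\ge\Psi(s,h)=\|y(s+h)-y(s)\|\qquad\forall s\ge0,\ h>0.
\end{equation}

As $L^1(\R^2)$ is separable, it has a norming sequence $(\varphi_i)$ of functionals of norm at most one, which we take to be closed under negation. We identify $Y$ with a subspace of $\ell^\infty$ by the linear isometry $(g,c)\mapsto(c+\varphi_i(g))_i$. This sequence has supremum $c+\|g\|_1$ and infimum $c-\|g\|_1$. Therefore
\begin{equation}\label{eq:range}
 \inf_iy_i(s)=\inf_ix_i(s)=0,\qquad\sup_iy_i(s)=2N(s),\qquad\sup_ix_i(s)=2\hat N(s).
\end{equation}

\emph{Step 2: the operator.} For $p\in\ell^\infty$, write $f_p(s):=\|p-x(s)\|$. We define $T$ by truncating McShane's extension formula:
\[
 V(p):=\max\Bigl\{\inf_ip_i,\ \sup_{s\ge0}\bigl(2N(s)-f_p(s)\bigr)\Bigr\},\qquad
 T(p)_i:=\min\Bigl\{V(p),\ \inf_{s\ge0}\bigl(y_i(s)+f_p(s)\bigr)\Bigr\}.
\]
Each coordinate is $1$-Lipschitz in $p$ and lies between $\min\{V(p),\inf_{s\ge0}f_p(s)\}$ and $V(p)$. Thus $T$ is a nonexpansive operator on $\ell^\infty$. For $s\ge0$, we have $V(x(s))\ge2N(s)$, so \eqref{eq:nonexp} and \eqref{eq:range} give $T(x(s))=y(s)$. Since $\dot x=y-x$, the curve $x$ is a trajectory of $T$ on $[0,+\infty)$.

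Let $F$ be the line of constant sequences. If $p=(c,c,\dots)$, then \eqref{eq:range} gives $f_p(s)\ge\max\{c,2N(s)-c\}$. Hence $V(p)=c$ and $T(p)=p$, so that $F\subseteq\Fix T$.

\emph{Step 3: regularity.} Let $p\in\ell^\infty$ and $\eta:=\|p-T(p)\|$. By \eqref{eq:range}, $\inf_ip_i\le f_p(t)$ for all $t\ge0$. The bounds on the coordinates of $T(p)$ therefore give
\begin{equation}\label{eq:osc}
 \dist(T(p),F)\le\max\Bigl\{0,\ \sup_{s,t\ge0}\bigl(2N(s)-f_p(s)-f_p(t)\bigr)\Bigr\}.
\end{equation}
Given $s,t\ge0$, put $s':=\min\{s,t\}$ and $t':=\max\{s,t\}+2Z/k(s)$. Then $t'-s'\ge2Z/k(s')$. By Lemma~\ref{l:barrier}(i), \eqref{eq:nonexp} and Lemma~\ref{l:basic}(i),
\[
 2N(s)\le2N(s')\le\|x(t')-x(s')\|\le f_p(s')+f_p(t')\le f_p(s)+f_p(t)+\frac{2Z\eta}{k(s)}.
\]
Hence
\[
 2N(s)-f_p(s)-f_p(t)\le\min\Bigl\{2N(s),\frac{2Z\eta}{k(s)}\Bigr\}\le(2N(s))^{1-\gamma}\Bigl(\frac{2Z\eta}{k(s)}\Bigr)^\gamma=O(\eta^\gamma/\delta),
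\]
because the powers of $r(s)$ cancel by \eqref{eq:kr} and \eqref{eq:N}. By \eqref{eq:osc}, we obtain $\dist(p,F)\le\eta+O(\eta^\gamma/\delta)$. Thus $\Fix T=F$. Since $\eta$ is bounded on bounded sets, $T$ is boundedly regular with exponent $\gamma$.

Finally, \eqref{eq:range} gives $D(s)=\hat N(s)=\frac12\|x(s)\|$, and the bounds on $D(s)$ follow from \eqref{eq:N}. Dividing \eqref{eq:nonexp} by $h$ and letting $h\downarrow0$ gives $R(s)\ge r(s)$.
\end{proof}

\begin{theorem}\label{th:optimal}
Let $\gamma\in(0,1]$, $\eps\in(0,1)$ and $\kappa>0$. If $\gamma=1$, assume that $\kappa$ is sufficiently large in terms of $\eps$. Then there are a nonexpansive operator $T\colon\ell^\infty\to\ell^\infty$, boundedly regular with exponent $\gamma$, and a point $x_0\notin\Fix T$ such that the trajectory of \eqref{eq:system} satisfies \eqref{eq:EB} and its limit $\bar x$ satisfies the following.
\begin{enumerate}[(i)]
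\item If $\gamma=1$, then $\|x(t)-\bar x\|\ge\exp\bigl(-(1+\eps)\frac{\pi^2}{24\kappa^2}\Lambda(t)\bigr)\dist(x_0,\Fix T)$ for all $t\ge0$.
\item If $\gamma<1$, then $\liminf_{t\to+\infty}\Lambda(t)^\rho\|x(t)-\bar x\|\ge(1-\eps)\,2\kappa A_{\gamma,\kappa}^\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eps'\in(0,1/4]$ be small in terms of $\eps$ and $\gamma$. Choose $a>0$ and $\delta>0$ such that Proposition~\ref{p:example} applies with $\eps'$ and
\[
 2\kappa\delta=(1+2\eps')M_\gamma a^{1-\gamma}.
\]
If $\gamma<1$, this is done by fixing $\delta$ and solving for $a$. If $\gamma=1$, we take $a=1$ and use that $\kappa$ is large. Replace the operator from Proposition~\ref{p:example} by $p\mapsto aT(p/a)$ and its trajectory by $ax$. Then
\[
 D(s)\le\kappa(a\,r(s))^\gamma\le\kappa R(s)^\gamma,\qquad
 \|x(s)\|=2D(s)\ge\frac{1-\eps'}{1+2\eps'}\,2\kappa(a\,r(s))^\gamma.
\]
Thus \eqref{eq:EB} holds and $\bar x=0$. If $\gamma=1$, these bounds give $\|x(s)\|\ge e^{-\sigma\delta^2s}D(0)$ with $\sigma\delta^2=(1+2\eps')^2\pi^2/(24\kappa^2)$, which proves (i). If $\gamma<1$, then (ii) follows from \eqref{eq:limit}.
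\end{proof}

As in the proof of Theorem~\ref{th:CET}, the number $\kappa$ in these results is the regularity constant along the trajectory. The operators of Theorem~\ref{th:optimal} are regular with the same exponent on every bounded set, but possibly with a larger constant. If linear regularity with constant $\kappa$ is required on the whole space, then the best asymptotic coefficient of $\kappa^{-2}$ lies between $\pi^2/24$ and $1/2$, the upper bound being given by planar rotations. We do not know its value.

\begin{thebibliography}{99}
\bibitem{AC} B.~Andrews and J.~Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. \emph{Anal. PDE} 6 (2013), 1013--1024.

\bibitem{BB} J.-B.~Baillon and R.~E.~Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, Dekker, 1996, 51--81.

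\bibitem{BNP} H.~H.~Bauschke, D.~Noll and H.~M.~Phan. Linear and strong convergence of algorithms involving averaged nonexpansive operators. \emph{J. Math. Anal. Appl.} 421 (2015), 1--20.

\bibitem{BLT} J.~M.~Borwein, G.~Li and M.~K.~Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.} 27 (2017), 1--33.

\bibitem{BC} R.~I.~Bo\c{t} and E.~R.~Csetnek. A dynamical system associated with the fixed points set of a nonexpansive operator. \emph{J. Dynam. Differential Equations} 29 (2017), 155--168.

\bibitem{BCC} M.~Bravo, T.~Champion and R.~Cominetti. Universal bounds for fixed point iterations via optimal transport metrics. \emph{Appl. Set-Valued Anal. Optim.} 4 (2022), 293--310.

\bibitem{BrCo} M.~Bravo and R.~Cominetti. Sharp convergence rates for averaged nonexpansive maps. \emph{Israel J. Math.} 227 (2018), 163--188.

\bibitem{BCP} M.~Bravo, R.~Cominetti and M.~Pavez-Sign\'e. Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces. \emph{Math. Program.} 175 (2019), 241--262. Numbering as in arXiv:1705.09340.

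\bibitem{CSV} R.~Cominetti, J.~A.~Soto and J.~Vaisman. On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.} 199 (2014), 757--772.

\bibitem{CET} E.~R.~Csetnek, A.~Eberhard and M.~K.~Tam. Convergence rates for boundedly regular systems. arXiv:2004.00818, 2020.

\bibitem{FP} A.~Freund and N.~Pischke. Effective rates for continuous-time quasi-Fej\'er monotone dynamical systems. arXiv:2603.23708, 2026.

\bibitem{MR} R.~T.~Marcavillaca and F.~Rold\'an. Convergence rates of inertial dynamics under metric subregularity. arXiv:2612.08217, 2026.

\bibitem{RA} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30 (2020), 262--289.
\end{thebibliography}

\end{document}
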